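# Restart-Based Fault-Tolerance under Arbitrary Restart Times: Scheduler Design and Asymptotically Tight Speedup Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time system can recover from software faults by restarting the whole platform and re-executing every unfinished job. Existing schedulability tests for this design assume that restarts are rare, for example at most one per hyper-period. Such an assumption is hard to justify for unverified software.

In this paper, we ask for an online scheduler that meets all deadlines under every pattern of restarts that could be survived if it were known in advance. We determine, up to constant factors, the processor speedup that this requires. For $n$ independent preemptive tasks with constrained deadlines, periodic or sporadic, on $m$ identical processors that restart together, the speedup grows as $\log(n/m)/\log\log(n/m)$. EDF and rate-monotonic scheduling need speedup $\Omega(\sqrt n)$ on one processor. If $n$ is unrestricted and at most $k$ restarts fall in the window of any job, the optimal speedup is $\Theta(\log k/\log\log k)$ for periodic tasks. For sporadic tasks it is $\Theta(\sqrt k)$, provided that reboots take positive time and can themselves be interrupted.

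## I. Introduction

Safety-critical controllers increasingly run on software that is too large to verify. Abdi, Mancuso, Tabish and Caccamo [1] proposed to tolerate faults in such software by restarting the platform and re-executing the unfinished jobs. The plant stays safe as long as the critical jobs still meet their deadlines, so safety becomes a scheduling problem. They give sufficient tests for four fixed-priority disciplines on one processor.

These tests assume that any two restarts are more than a hyper-period apart. However, a defect that fires once may fire again just after the reboot. Some patterns of restarts defeat every schedule, so the most one can ask for is a scheduler that fails **only on those patterns**. If a restart merely took processor time away, earliest-deadline-first (EDF) would be such a scheduler on one processor [2]. But a restart also erases progress. The right job to run then depends on how long the platform will stay up, which is unknown. We ask how much extra speed makes up for not knowing it.

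Our approach rests on the following observation. Small jobs can be completed between closely spaced restarts and large jobs cannot, so each range of job sizes needs its own share of the platform. Few shares are needed, for two reasons. With speed $s$, sizes within a factor of about $s$ can be treated as equal. Moreover, sizes that differ by much more than $n/m$ can use the same share.

Let $\lambda(x)$ be the least integer $q\ge2$ with $q^q\ge x$, so that $\lambda(x)=(1+o(1))\ln x/\ln\ln x$. In the model of Section III, we make the following contributions:

- We design a scheduler that, at speed $42\lambda(4n/m)+14$, meets all deadlines whenever some unit-speed schedule does. It needs no bound on the number or spacing of restarts.
- We prove that speed $\lambda(n/m)-3$ is necessary, even for synchronous periodic tasks with implicit deadlines. On one processor, EDF and the four disciplines of [1] with rate-monotonic priorities need speed $\Omega(\sqrt n)$.
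- We determine the order of the optimal speed when each job window contains at most $k$ restarts. With many tasks and interruptible reboots of positive length, it is $\lambda(k)$ for periodic tasks and $\sqrt k$ for sporadic tasks.

The results concern growth rates. We have not optimized the constants.

## II. Background on Speedup Analysis

Speedup analysis [3], [4] compares an online scheduler with a clairvoyant one, which knows the entire future but has slower processors. The speedup factor is the speed ratio at which the online scheduler succeeds on every input on which the clairvoyant one does.

Here the input includes the restart times. A speedup bound therefore holds for all assumptions on those times at once. If a task set is feasible at unit speed under isolated restarts, bursts, or any other family of patterns, then the faster online scheduler tolerates that family without being told what it is.

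## III. System Model and Assumptions

### A. Tasks and Platform

There are $n$ independent tasks $\tau_i=(C_i,T_i,D_i)$ with $0<C_i\le D_i\le T_i$. They represent the critical workload of [1]. A *periodic* task releases jobs at times $\phi_i+jT_i$, $j\ge 0$, with known phase $\phi_i$. A *sporadic* task releases jobs at least $T_i$ apart, at times not known beforehand. Deadlines are *implicit* if $D_i=T_i$.

A job $J$ has release time $r_J$, size $C_J$, deadline $d_J$ and *window* $[r_J,d_J]$. Every job is budgeted its full worst-case execution time. The *EDF order* sorts jobs by deadline, with ties broken by task index.

The platform has $m$ identical processors, and preemption and migration are free. A schedule of speed $s$ gives each job a rate of at most $s$, with total rate at most $ms$. This permits processor sharing, which Remark 1 removes at the cost of a factor of two.

### B. Fault and Recovery Model

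- **A1** A restart erases the progress of every unfinished job on every processor. A job completed at or before the restart stays complete.
- **A2** After a restart at time $f$, the platform is down during $[f,f+C_r)$. The reboot time $C_r\ge0$ does not depend on the speed. A restart may interrupt a reboot, which then begins again.
- **A3** Restart times are part of the input. They are arbitrary, except that a bounded interval contains finitely many. An online scheduler learns of a restart only when it occurs.
- **A4** A clock and non-volatile memory preserve the scheduler's records of releases and completions, as in [1].

A *boot* is time 0 or the end of an uninterrupted reboot. An *epoch* is the closed interval from a boot to the next restart, and is unbounded if there is none. We write $\mathrm{up}[x,y]$ for the time during which the platform is up in $[x,y]$.

### C. Survivability

**Definition.** A *scenario* consists of a legal release sequence and a set of restart times. It is *survivable* if some unit-speed schedule, called a *witness*, meets all its deadlines. It is *$k$-bounded* if every job window contains at most $k$ restarts.

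**Definition.** For $k\in\{1,2,\dots,\infty\}$, let $s_{\rm per}(n,m,k)$ be the infimum of the speeds at which every set of at most $n$ periodic tasks has an online scheduler that meets all deadlines in every survivable $k$-bounded scenario. Define $s_{\rm spo}(n,m,k)$ in the same way for sporadic tasks.

**Theorem 1.** *For every $C_r\ge0$,*
$$s_{\rm per}(n,m,k)=\Theta\big(\lambda(\min\{n/m,\,k\})\big).$$
*For every $C_r>0$,*
$$s_{\rm spo}(n,m,k)=\Theta\big(\min\{\lambda(n/m),\,\sqrt k\}\big).$$
*For $C_r=0$, $s_{\rm spo}$ has the same order as $s_{\rm per}$. All implied constants are absolute.*

Sections V and VI prove the upper bounds, and Section VII proves the lower bounds.

## IV. The Lane Scheduler

The scheduler has integer parameters $b\ge2$ and $N\ge2$. A job is in *class* $c\in\mathbb Z$ if $b^c\le C_J<b^{c+1}$. The platform is divided into *lanes*, each consisting of $m$ virtual processors.

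1. There are $N$ *regular lanes* of speed 14. Class $c$ belongs to lane $c\bmod N$. Each regular lane sorts its pending jobs by increasing class, and in EDF order within a class. It runs the first $m$ of them, or all of them if there are fewer.
2. There is one *boot lane* of speed $28b$. While the time since the last boot lies in $[b^c/4,\,b^c/2)$, it runs the first $m$ pending jobs of class $c$ in EDF order. These time ranges are disjoint because $b\ge2$.
3. A job selected by two lanes receives the sum of their rates. A job that is unfinished at its deadline is dropped.

The total speed is $14N+28b$. The boot lane gives each class extra work before an epoch becomes long enough for a unit-speed schedule to complete any job of that class. This extra work pays for what the class loses at the next restart.

**Remark 1.** An online schedule of speed $s$ can be run without processor sharing at speed $2s$. Simulate it with all rates and sizes doubled, and cut each epoch into slots of length $\delta=\min_i C_i/(4s)$. In each slot, replay the work of the previous slot by McNaughton's wrap-around rule [5]. A job that completes at time $F$ in the simulation has received $C_J$ units in that epoch by time $F-2\delta$. The replay therefore completes the real job by $F$.

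## V. Analysis under Arbitrary Restarts

Fix a survivable scenario and a witness $S^*$. After deleting erased work, we may assume that $S^*$ executes each job within one epoch. Let $h_J$ be the first time at which $S^*$ has executed half of $J$.

In the online schedule, the *stay* of $J$ is the closed interval $I_J$ from its release until it is completed, dropped or, in Section VI-A, transferred elsewhere. The job is *present* during its stay, and this section counts only work performed during stays. A job is *open at $u$* if $u\in I_J$ and it has not been completed by $u$. In particular, a job dropped or transferred at $u$ is open at $u$.

### A. The Problem Window

Fix a time $t$ and a set of *relevant* jobs, all released by $t$. Assume that a relevant job executes only when it is among the first $m$ relevant jobs present, in EDF order. A relevant job is *late* if $h_J\le t$ and it is open at $h_J$.

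Suppose that some late job is open at $t$. Take the union of the stays of the late jobs, truncated at $t$, and let $[t_0,t]$ be its connected component containing $t$. We use the following terms.

- A *covering job* is a late job whose stay meets $[t_0,t]$.
- $\mathcal S$ is the set of relevant jobs that are open at some time in $[t_0,t]$, and $V$ is their total size.
- A *piece* is an intersection, of positive length, of an epoch with $[t_0,t]$.
- For a piece $P$, $M_P$ is the largest size of a job in $\mathcal S$ whose stay meets $P$.
- Online work on a relevant job is *outer* if it lies in the first or last piece in which that job executes. Its work in other pieces is *inner*.

A covering job $J$ satisfies $[r_J,h_J]\subseteq I_J\cap[t_0,t]$ and belongs to $\mathcal S$. The witness executes its first half in a single piece, which we call its *home*. Hence $I_J$ meets the home of $J$ in an interval of length at least $C_J/2$.

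**Lemma 1.**

*(a) Every $J\in\mathcal S$ has $h_J\ge t_0$.*

*(b) The outer work totals at most $2V$. The inner work in a piece $P$ is at most $mM_P$, and is zero unless $P$ starts at a boot.*

*(c) Let $Z\subseteq P$ be a set of times at which every relevant job present executes at rate at least $\sigma$. Then $\sigma|Z|\le4|P|+2M_P$. The term $2M_P$ can be omitted if $P$ is the home of every covering job.*

*(d) If, in addition, all relevant jobs have size at least $2\ell$ and $Z$ lies in the first $\ell$ time units of $P$, then $\sigma|Z|\le2M_P$.*

*Proof.* (a) Suppose that $h_J<t_0$ and that $J$ is open at some $u\in[t_0,t]$. Then $J$ is late and its stay contains $[h_J,u]$. This extends the component to the left of $t_0$, a contradiction.

(b) A job receives at most its size in each epoch, which bounds the outer work. A job with inner work in $P$ executes in an earlier piece and in a later one. Thus $P$ starts at a boot, and the job is present throughout $P$. Among the relevant jobs present throughout $P$, only the first $m$ in EDF order can execute in $P$.

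(c) Write $P=[x,y]$. Choose a minimal family of covering jobs whose stays cover $P$. By minimality, no point of $P$ lies in three of these stays, only one of them contains $x$, and only one contains $y$. Every member satisfies $\sigma|Z\cap I_J|\le C_J$.

A member with home $P$ has $C_J\le2|I_J\cap P|$, so these members contribute at most $4|P|$ in total. The stay of any other member extends outside $P$, and so contains $x$ or $y$. There are at most two such members, and each contributes at most $M_P$.

(d) Take the member whose stay contains $x$, and the next member from the left if there is one. The stay of the second does not contain $x$. Hence either it contains $y$, or the job has home $P$ and its stay meets $P$ in length at least $\ell$. In both cases these two stays cover $Z$. ∎

### B. Comparing Backlogs

The analysis of the lane scheduler uses one condition on the interference between classes.

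> **(★)** For every class $c$ and every interval of length $g\ge b^c/2$ inside an epoch, the regular lane of class $c$ performs at most $2mg$ units of work on smaller classes.

**Lemma 2.** *Suppose that (★) holds. Fix $c$, $t$ and $d$, and let the relevant jobs be those of class $c$ with $r_J\le t$ and $d_J\le d$. Let $W$ be the work that $S^*$ performs on them after $t$. Then the relevant jobs open at $t$ have total size at most $4W$. In particular, the lane scheduler drops no job.*

*Proof.* If no job open at $t$ is late, then every relevant job open at $t$ has $h_J>t$, and their total size is at most $2W$. Otherwise, form the problem window. Both lanes that serve class $c$ use EDF order, so Lemma 1 applies. It suffices to show that $V\le4W$.

Put $M=b^{c+1}$, which bounds every $M_P$. Call a piece *long* if its length is at least $b^c/2$. Every home is long. Let $A>0$ be the total length of the long pieces, and let $p$ be the number of long pieces that start at a boot. Only the first piece can start elsewhere.

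*Work of the witness.* By Lemma 1(a), $S^*$ executes the second halves of the jobs in $\mathcal S$ after $t_0$. Suppose that it executes part of the second half of $J\in\mathcal S$ in a piece $P$. If the epoch of $P$ ends by $t$, then $P$ contains the whole second half. If the epoch starts at or after $t_0$, then $P$ contains the whole first half. Otherwise $P$ is the only piece. In each case $P$ is long. Therefore
$$W\ge V/2-mA. \tag{1}$$

*Work of the scheduler.* Let $X$ be the online work on relevant jobs in long pieces. Lemma 1(b) gives
$$X\le2V+pmM. \tag{2}$$

For a lower bound, fix a long piece $P$. Let $Z\subseteq P$ be the times at which some virtual processor of the regular lane runs neither a relevant job nor a job of a smaller class. At these times every relevant job present executes at rate at least 14. By (★) and Lemma 1(c), the work of this lane on relevant jobs in $P$ is at least
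$$14m(|P|-|Z|)-2m|P|\ \ge\ 8m|P|-2mM. \tag{3}$$

If $P$ starts at a boot, it contains the whole time range in which the boot lane serves class $c$. The capacity of the boot lane in that range is $28b\cdot m\cdot b^c/4=7mM$. Whenever one of its virtual processors is not running a relevant job in that range, every relevant job present executes at rate at least $28b$. By Lemma 1(d) with $\ell=b^c/2$, these times account for at most $2mM$ of the capacity. So the boot lane adds at least $5mM$ units of work on relevant jobs.

If $p\ge1$, summing over the at most $p+1$ long pieces gives
$$X\ge8mA+\big(5p-2(p+1)\big)mM\ge8mA+pmM.$$
If $p=0$, there is exactly one long piece, and it is the home of every covering job. The term $2mM$ in (3) can then be omitted, and the same bound on $X$ holds.

Comparing with (2) gives $mA\le V/4$. Then (1) gives $W\ge V/4$.

Finally, a job dropped at time $d$ is open at $d$. This is impossible, because $W=0$ when $t=d$. ∎

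### C. The Speedup Bound

**Theorem 2.** *Let $b=\lambda(4n/m)$ and $N=b+1$. For $n$ periodic or sporadic tasks, the lane scheduler has speed $42\lambda(4n/m)+14$ and meets all deadlines in every survivable scenario.*

*Proof.* We verify (★) for an interval $[x,y]$ of length $g\ge b^c/2$ inside an epoch. A job of a smaller class in the same lane has class at most $c-N$, and hence size less than $b^{c-N+1}$. It receives at most its size in $[x,y]$.

The jobs whose windows lie inside $[x,y]$ have total size at most $mg$, because the scenario is survivable. Any other job that executes in $[x,y]$ has $x$ or $y$ in the interior of its window. Since $D_i\le T_i$, there are at most $2n$ such jobs. As $b^{N-1}\ge4n/m$, those of smaller classes in this lane contribute at most
$$2n\,b^{c-N+1}\le mb^c/2\le mg.$$
Thus (★) holds, and Lemma 2 completes the proof. ∎

**Remark 2.** The proof does not use the length of a reboot. It allows outages of arbitrary and varying length, which may include the time needed to detect a fault.

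**Remark 3.** If all job sizes lie within a factor $\rho$, take $b=\lambda(\rho)$ and $N=b+1$. Each regular lane then holds at most one class, so (★) is immediate. Speed $42\lambda(\rho)+14$ thus suffices for any number of tasks.

## VI. Limited Restarts

We now consider $k$-bounded scenarios with $k$ finite, and derive bounds that do not depend on $n$.

### A. Periodic Tasks

With many tasks, small jobs can flood a lane and violate (★). We remove such jobs once their remaining windows are certain to contain much more uptime than their sizes.

For this purpose we use a fault-free response time. A similar quantity sets the watchdog in [1]. Let $\hat R_J$ be the response time of $J$ when all jobs are run to completion by EDF, without restarts, on a *single* processor of speed $m$. For periodic tasks it can be computed when $J$ is released. In a survivable scenario it has two properties.

- **(R1)** $\mathrm{up}[r_J,d_J]\ge\hat R_J$.
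- **(R2)** The jobs with $\hat R_J\le w$ that are released in an interval of length $\ell$ have total size at most $m(\ell+w)$.

Property (R2) holds because the reference schedule executes all these jobs in an interval of length $\ell+w$.

For (R1), consider $J$ and the jobs that precede it in EDF order. Let $u\le r_J$ be the start of their busy interval containing $r_J$ in the reference schedule. Those released from $u$ onward have total size at least $m(r_J+\hat R_J-u)$. A witness executes them within $[u,d_J]$, and performs at most $m(r_J-u)$ of this work before $r_J$. This proves (R1).

We add an *overflow lane* of $m$ virtual processors of speed 65, which runs global EDF. Jobs are transferred to it permanently by two rules, applied in this order.

1. A job with $\hat R_J\ge kC_J$ is transferred at its release.
2. At each boot, every class $c$ keeps the longest prefix of its pending jobs, in EDF order, of total size at most $mk\,b^{c+1}$. Its other jobs are transferred.

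**Theorem 3.** *Let $b=\lambda(6k)$ and $N=b+1$. For periodic tasks, the lane scheduler with an overflow lane has speed $42\lambda(6k)+79$ and meets all deadlines in every survivable $k$-bounded scenario. If $C_r=0$, the same speed suffices for sporadic tasks.*

*Proof.* We use only (R1) and (R2). If $C_r=0$, both also hold with $d_J-r_J$ in place of $\hat R_J$. That value is known at release, which gives the last assertion.

*Step 1: condition (★).* Let $[x,y]$ have length $g\ge b^c/2$ and lie in an epoch that starts at $a$. Call a job *small* if it is kept by Rule 1, belongs to the lane of class $c$, and has class below $c$. Small jobs have size less than $z=b^{c-N+1}$, and so satisfy $\hat R_J<kz$.

Let $u\in[a,x]$ be the earliest time such that the lane runs $m$ small jobs throughout $(u,x)$. Consider the small jobs released before $u$ and still in the lane just after $u$. If $u>a$, there are fewer than $m$ of them. If $u=a$, Rule 2 bounds their total size by $mk\sum_{c'\le c-N}b^{c'+1}$. In both cases their total size is at most $2mkz$.

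By (R2), the lane performs at most $2mkz+m(y-u+kz)$ units of work on small jobs in $[u,y]$. At least $m(x-u)$ of this work precedes $x$. Since $b^{N-1}\ge6k$, the work in $[x,y]$ is at most
$$mg+3mkz\le2mg.$$
Hence Lemma 2 applies, and every job that is never transferred meets its deadline.

*Step 2: the transferred jobs.* Let $a_J$ be the transfer time of $J$. We claim that
$$\mathrm{up}[a_J,d_J]\ge kC_J/4. \tag{4}$$
For Rule 1 this follows from (R1). For Rule 2, the jobs of the class of $J$ that are open at $a_J$ and due by $d_J$ have total size above $mkC_J$. By Lemma 2, the witness performs at least $mkC_J/4$ units of work in $[a_J,d_J]$, which gives (4).

A job transferred at or after time $u$ is either open at $u$ or released after $u$. Summing Lemma 2 over the classes bounds the total size of such jobs due by $d$ by four times the work of the witness in $[u,d]$. Thus
$$\sum_{J:\ a_J\ge u,\ d_J\le d}C_J\le4m\cdot\mathrm{up}[u,d]. \tag{5}$$

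*Step 3: the overflow lane.* Suppose that a transferred job misses its deadline $d$. Ignore all jobs with later deadlines. Call a time at which the platform is up *slack* if the overflow lane runs fewer than $m$ jobs. Every job in this lane runs at each slack time. A job executes in at most $k+1\le2k$ epochs, so by (4) its total running time is at most
$$2kC_J/65<\mathrm{up}[a_J,d_J]/4.$$

Following the window-extension idea of Baker [6], let $u_0$ be the earliest transfer time for which at most half of $L=\mathrm{up}[u_0,d]$ is slack. The transfer time of the job that misses qualifies, so $u_0$ exists and $L>0$. The lane performs at least $65mL/2$ units of work in $[u_0,d]$.

Every job $J$ that executes in $[u_0,d]$ has $\mathrm{up}[a_J,d]\le2L$. Otherwise $a_J<u_0$, and the slack time in $[a_J,d]$ is at most
$$\mathrm{up}[a_J,d]/4+L/2\le\mathrm{up}[a_J,d]/2,$$
contrary to the choice of $u_0$. The intervals $[a_J,d_J]$ of these jobs therefore lie in one interval with uptime at most $2L$. By (5), their total size is at most $8mL$.

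Cut $[u_0,d]$ into pieces along the epochs, and divide the work into outer and inner work as in Section V-A. The outer work is at most $16mL$. For each piece $P$ with inner work, let $J(P)$ be the largest job that has inner work in $P$. As in Lemma 1(b), the inner work in $P$ is at most $mC_{J(P)}$.

The interval $[a_{J(P)},d_{J(P)}]$ contains the restart that ends $P$. Any time $u$ lies in these intervals for at most $2k$ pieces. Indeed, among such pieces that end at or after $u$, the interval of the last one contains all their closing restarts, so there are at most $k$ of them. The pieces that end before $u$ are symmetric. By (4),
$$\sum_PC_{J(P)}\le\frac4k\cdot2k\cdot2L=16L.$$
The total work is thus at most $32mL<65mL/2$, a contradiction. ∎

### B. Sporadic Tasks

For sporadic tasks, $\hat R_J$ depends on releases that have not yet occurred. The next theorem gives a bound that needs no such knowledge.

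**Theorem 4.** *Fully preemptive global EDF at speed $s=48\sqrt k$ meets all deadlines in every survivable $k$-bounded scenario.*

*Proof.* Let unfinished jobs be dropped at their deadlines, and suppose that one is dropped at time $d$. Form the problem window with $t=d$, taking all jobs due by $d$ as relevant. The dropped job is late and open at $d$.

Let $A>0$ be the total length of all pieces. By Lemma 1(a), the witness executes the second half of each job of $\mathcal S$ within one piece. Hence $V\le2mA$.

Whenever fewer than $m$ relevant jobs run, all those present run at rate $s$. By Lemma 1(b) and (c), the outer work in a piece $P$ is at least $m\big((s-4)|P|-3M_P\big)$. Call $P$ *good* if $M_P\le s|P|/12$. A good piece contains at least $ms|P|/2$ units of outer work. If $G$ is the total length of the good pieces, then $msG/2\le2V\le4mA$, that is,
$$A\ge6\sqrt k\,G. \tag{6}$$

If $P$ is not good, choose a job of $\mathcal S$ of size $M_P$ whose stay meets $P$. Let $P$ point to the piece $P'$ in which the witness executes the second half of this job. Then
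$$|P|<\theta|P'|,\qquad \theta=\frac{24}{s}=\frac1{2\sqrt k}\le\frac12 .$$
Both pieces meet the window of the job, so they are at most $k$ positions apart in the sequence of pieces.

Lengths increase along pointers, so every chain ends at a good piece. A given good piece is reached in exactly $j$ steps from at most $2jk$ pieces, each having at most $\theta^j$ times its length. Therefore
$$A\le G\Big(1+\sum_{j\ge1}2jk\theta^j\Big)\le G(1+8k\theta)\le5\sqrt k\,G.$$
Since $A>0$, this contradicts (6). ∎

## VII. Lower Bounds

Throughout this section, $q\ge2$ is an integer and $B=q^q$.

### A. Periodic Tasks

**Theorem 5.** *For every $m$ and every $C_r\ge0$, there is a set of at most $mq^q$ synchronous periodic tasks, with implicit deadlines and utilization at most $m/4$, with the following property. Every online scheduler of speed $s<q$ misses a deadline in some survivable scenario with at most $6q^{q+1}$ restarts.*

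*Proof.* Put $H=B(1+C_r)$. For $i=1,\dots,q$, group $i$ consists of $mq^{q-i}$ tasks of size $q^i$ and period $T_i=(4q+i)H$, all released at time 0. The first jobs of each group have total size $mB$. The utilization is at most $qmB/(4qH)\le m/4$.

In scenario $i$, restarts occur at all times
$$B+j(C_r+q^{i-1})\le T_i,\qquad j=0,1,2,\dots$$
There are at most $1+5qH/(1+C_r)\le6q^{q+1}$ of them.

Each scenario is survivable. Divide the tasks into $m$ identical copies, one per processor, and schedule each copy as follows.

- The first jobs of group $i$ fill the epoch $[0,B]$.
- The first jobs of each group $j<i$ fill $B/q^{i-1}$ of the epochs of length $q^{i-1}$. Including reboots, this takes at most $H$ per group. They all finish by $qH<T_1$.
- The first jobs of the groups $j>i$ run in order of $j$ from time $T_i+C_r$. Group $j$ finishes at $T_i+C_r+(j-i)B\le T_j$.
- Every later job runs at twice its task's utilization during the second half of its window. These half-windows start after $6qH$, when all first jobs and reboots are over. The total rate per copy is at most $1/2$.

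The $q$ scenarios agree up to time $B$. By then a scheduler of speed $s<q$ has performed less than $qmB$ units of work, so some group $i$ has an unfinished first job. In scenario $i$, this job loses its progress at $B$. No later epoch offers it more than $q^{i-1}$ time units before $T_i$. Since $sq^{i-1}<q^i$, it misses its deadline. ∎

Randomization does not change the order of this bound. If $i$ is chosen uniformly in advance, any scheduler fails with probability at least $1-s/q$. The sizes lie within a factor $q^{q-1}$, so Remark 3 is also tight up to a constant factor.

### B. Sporadic Tasks

When releases can stop without warning, far fewer restarts force the same speed. The next construction uses restarts that interrupt a reboot, as permitted by A2.

**Theorem 6.** *For every $m$ and every $C_r>0$, there is a set of at most $mq^q$ sporadic tasks with implicit deadlines with the following property. Every online scheduler of speed $s<q$ misses a deadline in some survivable scenario with at most $3q^2$ restarts.*

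*Proof.* Choose the time unit so that $C_r=qB$. For $i=1,\dots,q$, the *nodes* of level $i$ are the intervals $[jq^i,(j+1)q^i)\subseteq[0,B)$ with $j$ an integer. Order all nodes by left endpoint, with longer nodes first in case of a tie. Let $L_v\le qB$ be the total length of node $v$ and all nodes after it.

Node $v$ has $m$ tasks, each of size equal to the length of $v$. Their intended release time $r_v$ is the left endpoint of $v$. Their period and relative deadline are $d_v-r_v$, where
$$d_v=q^2C_r+L_v.$$
Each task will release at most one job.

Release the jobs at their intended times, initially without restarts. All nodes together carry $qmB$ units of work, which the scheduler cannot finish by $B$. Hence there is a first time $f\le B$ that is the right endpoint of a node $v$ with an unfinished job. Let $i$ be the level of $v$. Release nothing at or after $f$, and continue as follows.

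1. Restart at $f$.
2. Provide $(i-1)q$ epochs of length $q^{i-1}$, each ended by a restart. The last restart so far occurs by time $B+q(q-1)(C_r+B/q)=(q^2-q+1)C_r$, which is less than $d_v-C_r$.
3. Keep the platform down until exactly $d_v$, by restarting every $C_r/2$ time units and a final time at $d_v-C_r$.

Since $d_v-C_r\le q^2C_r$, the number of restarts is at most $1+q(q-1)+2q^2+1\le3q^2$. The unfinished job of $v$ has size $q^i>sq^{i-1}$, so it misses its deadline $d_v$.

It remains to give a witness. Each processor takes one job of every released node. These nodes are $v$, the nodes properly contained in $v$, and the nodes that precede $v$.

- The job of $v$ runs during the interval $v$ itself.
- At each level below $i$, the nodes contained in $v$ have total length $q^i$ and fill exactly $q$ of the short epochs. Their jobs finish before $q^2C_r$, and hence before their deadlines.
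- The nodes that precede $v$ run in reverse order from time $d_v$. Such a node $w$ finishes at $d_v+L_w-L_v=d_w$.

Thus the scenario is survivable. ∎

*Proof of Theorem 1.* Since $\lambda(6x)\le\lambda(x)+1$, Theorems 2–4 give all the upper bounds.

For periodic tasks, put $x=\min\{n/m,k\}$ and $q=\lambda(x)-3$. If $q\ge2$, then $6q^{q+1}\le(q+2)^{q+2}<x$, so Theorem 5 gives $s_{\rm per}\ge q$. Periodic release sequences are legal for sporadic tasks, so the same bound holds for $s_{\rm spo}$. For $C_r>0$, apply Theorem 6 with $q=\min\{\lambda(n/m)-1,\lfloor\sqrt{k/3}\rfloor\}$.

If the chosen $q$ is less than 2, the claimed order is constant. A single task with $C_i=D_i$ then supplies the lower bound 1. ∎

### C. Comparison with Existing Disciplines

The four disciplines of [1] are full preemption, no preemption, non-preemptive endings and preemption thresholds. Each resumes after a reboot with the pending job of highest priority, even if the same job has just been erased many times.

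**Theorem 7.** *Let $m=1$ and $C_r\ge0$. There is a survivable scenario with $q^2+1$ periodic tasks and $q^2$ restarts in which EDF, and each of the four disciplines with rate-monotonic priorities, misses a deadline at every speed $s<q$.*

*Proof.* Put $E=q^2(1+C_r)+q$. Take one task of size $q$ and period $E$, and $q^2$ tasks of size 1 and period $E+1$. All have implicit deadlines and phase 0. End each of the first $q^2$ epochs after one time unit, so that the last boot is at $E-q$.

A witness completes one unit job in each short epoch and runs the large job in $[E-q,E]$. It runs later jobs at rates equal to their tasks' utilizations, which sum to at most 1.

Each of the listed schedulers spends every short epoch on the large job and does not finish it. In $[E-q,E+1]$ it performs at most $s(q+1)<q+q^2$ units of work, too little to complete all the first jobs. ∎

These schedulers therefore need speed $\Omega(\sqrt{\min\{n,k\}})$ for periodic tasks on one processor, whereas Theorems 2 and 3 achieve $O(\lambda(\min\{n,k\}))$.

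## VIII. Related Work

The recovery model comes from Abdi et al. [1]. Earlier, Pandya and Malek [7] considered re-executing all unfinished jobs after a fault. They showed that rate-monotonic scheduling tolerates a single fault up to utilization $1/2$. Haque, Aydin and Zhu [8] analyze a similar recovery action under a fault burst of bounded length, and Thekkilakattil et al. [9] derive speedup bounds for error bursts. These works fix a fault model in advance. Kalyanasundaram and Pruhs [10] apply competitive analysis to fault-tolerant real-time scheduling, but they maximize the value of completed jobs by replication.

The closest work with arbitrary fault times concerns crash-prone machines and jammed channels without deadlines [11]–[13]. Böhm, Jeż, Sgall and Veselý [13] show that speed 4 suffices on one channel to match the total size completed by a clairvoyant schedule, up to an additive constant. Theorem 5 shows that no constant speed suffices once every job has a deadline. Latency under speedup has been studied for four classical policies [14] and for two job sizes [15]. We are not aware of earlier tight speedup bounds for meeting all deadlines under arbitrary restarts.

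Several of our tools have precedents. Serving small jobs first after a fault, and larger ones as the fault-free period grows, appears in [11] and [13]; the boot lane applies this idea to deadline-ordered classes. Geometric classes are a standard device in online scheduling. Counting the times at which all pending jobs run is standard in analyses of global EDF [4], [6].

## IX. Conclusion

Restart-based recovery admits a guarantee that needs no assumption on when restarts occur. For independent tasks with constrained deadlines, speed $\Theta(\lambda(n/m))$ is necessary and sufficient to meet all deadlines in every survivable scenario. A limit of $k$ restarts per job window caps this speed at $O(\lambda(k))$ for periodic tasks. For sporadic tasks with interruptible reboots of positive length, the corresponding cap is $\Theta(\sqrt k)$.

The constants in our upper bounds are large, and the optimal ones remain open. So does the dependence on $k$ for sporadic tasks when reboots have a fixed positive length and cannot be interrupted.
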